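# The Price of Degree-Based Policies in Interdependent Security: Large Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In La's population game for interdependent security, penalties can lead selfish agents to the best policy that treats agents of equal degree alike. We determine how far such a policy can be from the optimum of the underlying network. We consider random networks with prescribed degrees at most $D$, in the limit of many nodes. Infections travel at most $K$ hops, with $K$ fixed. Losses are additive, and the infection probability is a convex, decreasing function of a bounded investment.

First, we show that the worst-case ratio between the best degree-based social cost and the optimal social cost is $\Theta(D^{(2K-2)/(3K-1)})$. It is thus bounded for one hop and of order $D^{2/5}$ for two. Second, we let an agent's investment depend on its neighborhood of radius $r$, including the degrees in it. The worst-case ratio is then at most polylogarithmic in $D$ if $r\ge\lfloor K/2\rfloor$, and at least a positive power of $D$ otherwise.

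## I. Introduction

Security rules for large networks are seldom written one agent at a time. When the safety of each agent depends on the precautions of others, a situation known as *interdependent security* [3], it is natural to classify agents by their number of neighbors. This number is easy to measure, and it reduces an enormous optimization problem to a small one.

La [1] developed this approach for a population game in which each population consists of the agents of one degree. He showed that, under a monotonicity condition, a suitable penalty makes the unique Nash equilibrium (NE) socially optimal. His planner, however, must choose one investment per degree [1, Sec. V-B]. The following example shows what this restriction can miss.

***E1.*** *Customers of a large provider:* Two small firms each have three business partners. One firm deals only with other small firms. The other deals with a provider that has many thousands of connections. However well the provider protects itself, some attacks get through, and the second firm receives far more of them than the first. A degree-based policy must either protect both firms or leave both exposed.

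We ask how costly this can be on the very random networks that the population game approximates, and what a planner must know to avoid the cost. Let $D$ be the maximum degree and $K$ the fixed range of an infection. Our contributions are the following.

1. We construct degree distributions for which every degree-based policy costs $\Omega(D^{(2K-2)/(3K-1)})$ times the optimum. The bound covers the equilibria of the population game under every penalty scheme. We also prove a matching upper bound for all degree distributions (Section V).

2. We show that a planner who sees to distance $\lfloor K/2\rfloor$ loses at most a factor $O((\log D)^{K+1})$, whereas any smaller radius loses a power of $D$ in the worst case (Section VI).

These are worst-case statements, and the number of nodes tends to infinity before $D$ does. The lower bounds use instances in which the largest permitted investment leaves some residual risk.

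Section II reviews earlier work. Sections III and IV give the model and two preliminary lemmas. The results follow in Sections V and VI, and Section VII concludes. The longer proofs are in the appendices.

## II. Related Literature

The closest studies are La's. We take the cost structure from [1] and the explicit $K$-hop propagation model from [2]. Both papers compare equilibria with an optimum that is itself defined by degrees. Our subject is the gap between that benchmark and the unrestricted optimum.

Targeting by degree is a standard immunization strategy [4], and Britton et al. [5] analyze several local vaccination rules on random graphs. For the contact process, Borgs et al. [6] show that distributing antidote in proportion to degree is within a constant factor of optimal on expanders. In the other direction, Zargham and Preciado [7] build directed graphs on which centrality-based heuristics are arbitrarily bad.

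On random graphs, heuristics and cavity computations for network dismantling indicate that information beyond degrees helps [8], [9]. The rule in [8] uses the degrees in a ball of chosen radius. We are not aware of an earlier tight bound on the loss of the best degree-based rule in the $K$-hop model, or of a threshold for the radius.

Measuring the value of local information by an approximation ratio goes back to Papadimitriou and Yannakakis [10]. Kuhn et al. [11] construct graphs of maximum degree $D$ on which $k$-round algorithms for vertex cover lose a factor $\Omega(D^{1/(k+1)}/k)$. Our lower bounds share their basic idea, that nodes with different needs may have the same view. Here, however, only the degree distribution can be designed, and a fixed radius turns out to suffice. For independent sets in random regular graphs of large degree, local rules lose a factor tending to two [12].

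Our probabilistic tools are standard: local limits [13], [14], second moments, and decoupling by a random partition [15].

## III. Model and Problem Formulation

Let $D\ge2$, and let $\mathbf s=(s_d)$ be a degree distribution on $\mathcal D=\{1,\dots,D\}$. The mean degree is $\bar d=\sum_d d s_d$, and the weighted degree distribution is $w_d=ds_d/\bar d$. For $f:\mathcal D\to[0,1]$, put
$$\rho[f]=\sum_d w_df(d),\qquad \sigma[f]=\sum_d w_d(d-1)f(d).$$
The constants in $O,\Omega,\Theta,\lesssim,\gtrsim$ depend only on $K$.

**i. Dependence graph.** Let $\mathbb T$ be the random tree with independent degrees in which the root $o$ has degree law $\mathbf s$ and every other node has degree law $\mathbf w$. Let $(G_n)$ be finite simple graphs with degrees in $\mathcal D$. We call this sequence *locally random* if, for every radius, the neighborhood of a uniformly chosen node converges in law to that of $o$ in $\mathbb T$.

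Uniformly random graphs with prescribed degrees have this limit in probability when their degree distributions tend to $\mathbf s$ [13, Ch. 4]. In particular, a locally random sequence exists for every $\mathbf s$.

**ii. Investments.** Node $v$ invests $a_v\in[0,I_{\max}]$, and an attack on it succeeds with probability $q_v=p(a_v)$. A positive minimum investment would only add a constant to all costs. We keep Assumption 1 of [1].

**Assumption 1.** The function $p:[0,I_{\max}]\to[0,1]$ is continuous, decreasing and strictly convex, and is continuously differentiable in the interior.

**iii. Social cost.** Each node is attacked directly with probability $\tau_A>0$. An infected node attacks each neighbor, other than its infector, with probability $\beta\in(0,1]$. This continues for at most $K\ge1$ hops. Every infection costs $L>0$, and we write $\lambda=\tau_AL$.

A *$k$-path* is a sequence $(v_0,\dots,v_k)$ of distinct nodes in which consecutive nodes are adjacent. The social cost per node is
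$$C_G(\mathbf a)=\frac1{|G|}\Big(\sum_va_v+\lambda\sum_{k=0}^K\beta^k\sum_{k\text{-paths}}q_{v_0}\cdots q_{v_k}\Big).\tag{1}$$
The *optimal cost* is $C^\star=\liminf_n\min_{\mathbf a}C_{G_n}(\mathbf a)$, which is positive.

**iv. Policies.** The *$r$-view* of a node is its rooted neighborhood of radius $r$, up to isomorphism, with every node labelled by its degree in the whole graph. An *$r$-local policy* assigns an investment to each $r$-view. It may depend on all parameters of the model. Its cost converges along $(G_n)$, and we let $C_r$ be the smallest such limit.

Independent randomization cannot lower $C_r$. Indeed, the nodes of a path are distinct and $p$ is convex, so each random investment can be replaced by its mean.

The $0$-local policies are the *degree-based* ones. If degree $d$ invests $b_d$ and $f(d)=p(b_d)$, the limiting cost is
$$\sum_ds_db_d+\lambda\sum_ds_df(d)+\lambda\beta\bar d\,\rho[f]^2\sum_{k=0}^{K-1}(\beta\sigma[f])^k.\tag{2}$$
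The last term corresponds to the risk exposure in [2, eq. (6)]. For $K=1$, (2) is the social cost of [1] with exposure function $g(z)=z$. For larger $K$, [1] summarizes propagation by a general function $g$, whereas we use the exact expression (2).

**Definition 1.** $\Gamma_{K,r}(D)$ is the supremum of $C_r/C^\star$ over all $\mathbf s$ on $\mathcal D$, all locally random sequences, and all admissible $I_{\max},p,\lambda,\beta$.

Clearly $\Gamma_{K,r}(D)\ge1$, so lower bounds need only be proved for large $D$.

## IV. Preliminaries

Mark each node of $G_n$ with its investment in an optimal profile. Degrees and marks are bounded. Hence, along a subsequence that attains $C^\star$, the marked graphs converge locally to $\mathbb T$ with random marks $(a_v)$. These marks may be dependent in any way.

A local limit of finite marked graphs obeys the mass transport principle [14, Sec. 2], which we use in the following form. For every nonnegative, measurable, isomorphism-invariant function $F$ of a $k$-path $P$ in the marked tree, the *density*
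$$\langle F\rangle=\mathbb E\sum_{P:\,v_i=o}F(P)$$
is the same for $i=0,\dots,k$. We then have $C^\star=I^\star+\Lambda^\star$, where
$$I^\star=\mathbb E\,a_o,\qquad \Lambda^\star=\lambda\sum_{k=0}^K\beta^k\langle q_{v_0}\cdots q_{v_k}\rangle .$$
We write $\mathbb E_d$, $\mathbb P_d$ and $\mathrm{Var}_d$ for conditioning on $\deg o=d$, and ignore degrees with $s_d=0$.

We will need to show that a few well-protected nodes cannot block most paths. Let $k\ge1$, take $f_0,\dots,f_k:\mathcal D\to[0,1]$, and set
$$F(P)=\prod_if_i(\deg v_i),\qquad Y_i=\sum_{P:\,v_i=o}F(P).$$
Independence of the degrees gives
$$\mathbb EY_i=\langle F\rangle=\bar d\,\rho[f_0]\,\rho[f_k]\prod_{0<i<k}\sigma[f_i].\tag{3}$$
Assume this is positive, and define
$$\mu_0=\frac1{\rho[f_0]},\qquad \mu_i=\frac{\max_d\,(d-1)f_i(d)+\mu_{i-1}}{\sigma[f_i]}\quad(0<i<k).\tag{4}$$
Define $\mu'_k,\dots,\mu'_1$ in the same way, starting from the other end.

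**Lemma 1.** For every $d$,
$$\mathrm{Var}_dY_k\le\frac{\mu_{k-1}}d(\mathbb E_dY_k)^2,\qquad \mathrm{Var}_dY_0\le\frac{\mu'_1}d(\mathbb E_dY_0)^2,$$
and, for $0<i<k$,
$$\mathbb E_dY_i^2\le64\Big(1+\frac{\mu_{i-1}}d\Big)\Big(1+\frac{\mu'_{i+1}}d\Big)(\mathbb E_dY_i)^2.$$

*Proof:* See Appendix A. ∎

Let $Q(E)=\langle F1_E\rangle/\langle F\rangle$ be the law of a path drawn with weight $F$. For a property $X$ of nodes, mass transport and Cauchy–Schwarz give
$$Q(v_i\in X)=\frac{\mathbb E[Y_i1_{o\in X}]}{\mathbb EY_i}\le\frac{\sqrt{\mathbb P(o\in X)\,\mathbb EY_i^2}}{\mathbb EY_i}.\tag{5}$$
Applying Cauchy–Schwarz separately for each degree, we also get
$$Q(v_i\in X)\le\sqrt{c\delta}\quad\text{if }\ \mathbb P_d(o\in X)\le\delta\ \text{ and }\ \mathbb E_dY_i^2\le c(\mathbb E_dY_i)^2\ \text{ for all }d.\tag{6}$$

Given $f:\mathcal D\to[0,1]$, call a node $v$ *exceptional* if $q_v<f(\deg v)$. Call $f$ *$\delta$-safe* if $\mathbb P_d(o\text{ is exceptional})\le\delta$ for all $d$. By Markov's inequality, the degree-based policy
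$$b_d=\min\{I_{\max},\ \mathbb E_da_o/\delta\}\tag{7}$$
has $\delta$-safe infection probabilities. Its investment is at most $I^\star/\delta$.

**Lemma 2.** If $f$ is $\delta$-safe and $\delta\le1/48$, then
$$\lambda\sum_ds_df(d)\le2\Lambda^\star\qquad\text{and}\qquad\lambda\beta\bar d\,\rho[f]^2\le8\Lambda^\star.$$

*Proof:* See Appendix B. ∎

## V. Main Results: The Price of Degree-Based Policies

**Theorem 1.** For every fixed $K\ge1$,
$$\Gamma_{K,0}(D)=\Theta\big(D^{(2K-2)/(3K-1)}\big).$$
Moreover, $\Gamma_{1,0}(D)\le48$.

*Proof:* See Appendix C. ∎

For $K\ge2$, put
$$R=D^{\frac{2K-2}{3K-1}},\qquad t=R^{\frac1{K-1}},\qquad \eta=R^{-1/2}.$$
These quantities satisfy
$$\eta D/R=t,\qquad \eta^2t^{K-1}=1,\qquad t\sqrt R=D/R\ge D^{1/3}.\tag{8}$$

**Example.** There are *ordinary nodes* of degree 3 and *hubs* of degree $D$, with $w_D=1/R$. Let $\beta=1$, $\lambda=1/R$, $I_{\max}=1$, and
$$p(a)=\eta+(1-\eta)(1-a)^2.\tag{9}$$
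Protecting the nodes near hubs gives social cost $O(1/R)$. Every degree-based policy has social cost $\Omega(1)$.

Three requirements explain the exponent. To make the nodes near hubs a $1/R$ fraction of the network, hubs can hold only about $1/R$ of the edge ends. To gain a factor $R$ by protecting both ends of a path, we need $\eta^2\le1/R$. Finally, paths through protected hubs must still cause large losses, so $(\eta D/R)^{K-1}\ge R$. The largest $R$ that meets all three is the one above. The upper bound shows that no other instance improves on it by more than a constant factor.

A social state of the population game assigns a distribution of investments to each degree. The example therefore limits what internalization can achieve in that game.

**Corollary 1.** Let $K\ge2$. In the example, every social state of the degree-based population game has social cost $\Omega(D^{(2K-2)/(3K-1)})\,C^\star$. This includes every NE of the modified game in [1], whichever function $g$ is used to set the penalties.

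The corollary is consistent with [1], where optimality is relative to degree-based profiles. Since $C_0$ is computed from the exact cost, a better estimate of $g$ cannot close the gap.

## VI. Effects of the Planner's View on Social Cost

We next ask how much more of the network the planner must see.

**Theorem 2.** If $r\ge\lfloor K/2\rfloor$, then $\Gamma_{K,r}(D)=O((\log D)^{K+1})$.

*Proof:* See Appendix D. ∎

The policy behind the theorem has a short description. Round degrees down to powers of two, and record the sequence of rounded degrees along each path with at most $\lfloor K/2\rfloor$ edges. Up to the cap $I_{\max}$, an agent invests in inverse proportion to the approximate frequency of the rarest sequence on which it lies.

**Theorem 3.** If $1\le r<\lfloor K/2\rfloor$, then $\Gamma_{K,r}(D)=\Omega(D^{2/(K^2-1)})$.

*Proof:* See Appendix E. ∎

Here the costly paths run from a leaf through $r$ intermediate nodes to a hub, and leave the hubs in the same way. Neither endpoint sees the hubs on the path. Such paths fit within the range of an infection exactly when $K\ge2r+2$.

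**Corollary 2.** For fixed $K$ and $r$, we have $\Gamma_{K,r}(D)=D^{o(1)}$ if and only if $r\ge\lfloor K/2\rfloor$.

| Range $K$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Exponent for degree-based policies | 0 | 2/5 | 1/2 | 6/11 | 4/7 |
| Smallest radius with ratio $D^{o(1)}$ | 0 | 1 | 1 | 2 | 2 |

The form (9) is not essential. The lower-bound proofs use only that $p(1)=\eta$ and that $p(a_0)\ge1/4$ for some $a_0\in(0,1/2]$, and the resulting bounds are proportional to $a_0$. In particular, they hold up to a factor $O(\log D)$ for $p(a)=\eta^a$. This function is log-convex, the property derived in [16] and used in [1] to motivate Assumption 1.

Finally, the better policies can also be supported by penalties. The argument is that of [1, Theorem 2], with views in place of degrees.

**Proposition 1.** Consider the population game in which each agent minimizes its expected cost given its $r$-view. There are multipliers $b_\omega\ge0$ such that, if agents with view $\omega$ are fined $b_\omega$ times their losses, an optimal $r$-local policy is an NE.

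*Proof:* The limiting loss is a polynomial $\Lambda$ in the finitely many variables $q_\omega$. At an optimal policy, let $\theta_\omega=\mathbb P(\omega)^{-1}\partial\Lambda/\partial q_\omega$. Since $p^{-1}$ is convex, first-order optimality implies that $q_\omega$ minimizes $p^{-1}(q)+\theta_\omega q$.

By mass transport, $\theta_\omega$ is a conditional expectation of a sum over the paths through the agent. The paths ending at the agent contribute some $\theta'_\omega\in[\lambda,\theta_\omega]$, and its own expected loss is $\theta'_\omega p(a)$. Take $b_\omega=\theta_\omega/\theta'_\omega-1$. ∎

## VII. Conclusions

On large random networks, the degree-based optimum is within a constant factor of the true optimum for one-hop infections. For any longer fixed range it can be polynomially worse, and we found the exact order of the gap. Seeing half the range of an infection is necessary and sufficient to remove the polynomial loss. We have not determined the exact exponents for $1\le r<\lfloor K/2\rfloor$, or whether the logarithms in Theorem 2 are needed when $K\ge2$.

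## Appendix A: Proof of Lemma 1

For a node $u\ne o$ and $i<k$, let $Z_i(u)$ be the sum of $\prod_{l\le i}f_l(\deg v_l)$ over the $i$-paths that end at $u$ and stay in its subtree. Then $Z_0(u)=f_0(\deg u)$. For $i\ge1$, $Z_i(u)$ is $f_i(\deg u)$ times a sum of $\deg u-1$ independent copies of $Z_{i-1}$.

We claim that $\mathbb EZ_i^2\le\mu_i(\mathbb EZ_i)^2$. For $i=0$ this follows from $f_0\le1$. For $i\ge1$, we have $\mathbb EZ_i=\sigma[f_i]\,\mathbb EZ_{i-1}$, and by induction
$$\mathbb EZ_i^2\le(\mathbb EZ_{i-1})^2\sum_dw_df_i(d)^2\big[(d-1)^2+(d-1)\mu_{i-1}\big]\le\mu_i\,\sigma[f_i]^2(\mathbb EZ_{i-1})^2 .$$
This proves the claim.

Given $\deg o=d$, the variable $Y_k$ is $f_k(d)$ times a sum of $d$ independent copies of $Z_{k-1}$. This gives the bound for $Y_k$, and $Y_0$ is symmetric.

Now let $0<i<k$. If $d=1$ then $Y_i=0$, so assume $d\ge2$. We have
$$Y_i=f_i(d)\sum_{u\ne u'}Z(u)Z'(u'),$$
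where $u,u'$ range over the neighbors of $o$, $Z=Z_{i-1}$, and $Z'$ is its counterpart for the other end. If $S$ is a uniformly random subset of the neighbors, then
$$\sum_{u\ne u'}Z(u)Z'(u')=4\,\mathbb E_S\Big[\sum_{u\in S}Z(u)\sum_{u'\notin S}Z'(u')\Big].$$
For fixed $S$, the two inner sums are independent. Jensen's inequality therefore gives
$$\mathbb E_dY_i^2\le16f_i(d)^2(d^2+d\mu_{i-1})(d^2+d\mu'_{i+1})(\mathbb EZ\,\mathbb EZ')^2.$$
Since $\mathbb E_dY_i=f_i(d)\,d(d-1)\,\mathbb EZ\,\mathbb EZ'$ and $d(d-1)\ge d^2/2$, the lemma follows. ∎

## Appendix B: Proof of Lemma 2

The first bound follows from $\mathbb Eq_o\ge(1-\delta)\sum_ds_df(d)$.

For the second, let $\rho=\rho[f]$ and $f^+(d)=f(d)1\{d\rho\ge1\}$. If $\rho[f^+]\le\rho/2$, then
$$\bar d\rho^2\le2\rho\sum_{d:\,d\rho<1}s_d\,d\,f(d)\le2\sum_ds_df(d),$$
and the first bound suffices.

Otherwise, take $k=1$ and $f_0=f_1=f^+$. On the support of $f^+$ we have $\mu_0/d\le2/(d\rho)\le2$. By Lemma 1 and (6), each endpoint is exceptional with $Q$-probability at most $\sqrt{3\delta}\le1/4$. Counting only paths with no exceptional node gives
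$$\Lambda^\star\ge\tfrac12\lambda\beta\bar d\,\rho[f^+]^2\ge\tfrac18\lambda\beta\bar d\rho^2.\qquad∎$$

## Appendix C: Proof of Theorem 1

For $K=1$, use policy (7) with $\delta=1/48$. By (2) and Lemma 2, its cost is at most $48I^\star+10\Lambda^\star\le48C^\star$. From now on let $K\ge2$.

### 1) Lower bound

Consider the example, with $D\ge6$ and $R\ge2$. Then $w_3\ge1/2$, $3\le\bar d\le6$ and $s_3\ge1/2$.

Let every node within distance $K-1$ of a hub invest 1, and let all other nodes invest 0. The hubs have mass at most $w_D$. From an ordinary node, the expected number of $i$-paths that reach a hub through ordinary nodes is at most $3\cdot2^{i-1}w_D$. The investment is therefore $O(1/R)$.

For $1\le k\le K$, the $k$-paths with no interior hub have density at most $6\cdot2^{k-1}$. On a path with an interior hub, every node invests 1. By (3) and (8), these paths contribute at most
$$6\eta^2\big(\eta(2+D/R)\big)^{k-1}\le6\eta^2(3t)^{K-1}=6\cdot3^{K-1}$$
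to $\langle q_{v_0}\cdots q_{v_k}\rangle$. Direct losses are at most $\lambda$. Since $\lambda=1/R$, we obtain $C^\star=O(1/R)$.

Now take any degree-based policy. Let $a_0=1/2$, so that $p(a_0)\ge1/4$. If ordinary nodes invest more than $a_0$, the cost is at least $a_0/2$. Otherwise $\rho[f]\ge1/8$. Since $p\ge\eta$, we also have $\sigma[f]\ge\eta(D-1)/R\ge t/2$. By (2), the cost is then at least
$$\frac1R\cdot\frac1{64}\,(t/2)^{K-1}=2^{-K-5}.$$
Thus $C_0/C^\star=\Omega(a_0R)$.

### 2) Upper bound

Fix any instance, and set $\varepsilon=(32(K+1))^{-2}$ and $\delta=\varepsilon/R$.

*The policy.* Start from (7). Divide the degrees into the three bands $[1,D^{1/3}]$, $(D^{1/3},D^{2/3}]$ and $(D^{2/3},D]$. Split each band into two *groups*, according to whether $p(b_d)\le\eta$ or $p(b_d)>\eta$. Write $s(H)$ for the mass of group $H$, and discard empty groups.

Let $\xi=\mathbb P(q_o<\eta)$. If a group of the second kind has $s(H)\le\xi/\delta$, raise its investment to $a^\eta=\min\{a:p(a)\le\eta\}$. This number exists because $\xi>0$. Since $I^\star\ge\xi a^\eta$, each such change costs at most $I^\star/\delta$.

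The resulting policy invests at most $4I^\star/\delta=O(R)I^\star$. Its infection probabilities $f$ remain $\delta$-safe, because they have only decreased. Each of the at most six groups is now of one of two types:

- *hard*: $f\le\eta$ on $H$;
- *soft*: $f>\eta$ on $H$, and $\xi<\delta s(H)$.

Write $\rho=\rho[f]$ and $\sigma=\sigma[f]$. If $\beta\sigma\le12t$, then (2) and Lemma 2 bound the loss by $O(t^{K-1})\Lambda^\star=O(R)\Lambda^\star$, as required.

Assume therefore that $\beta\sigma>12t$. Some group $H$ has $\sigma_H:=\sigma[f1_H]\ge\sigma/6\ge2t$. Let $h=\max H$, and note that every $d\in H$ is at least $hD^{-1/3}$. Put $\kappa=\eta$ if $H$ is hard and $\kappa=1$ if it is soft.

Apply Section IV with $k=K$, $f_0=f_K=f$, and $f_i=f1_H/\kappa$ for $0<i<K$. Since $\rho\ge\sigma_H/h$ and $t\ge1$, induction in (4) gives
$$\mu_0\le h/t,\qquad \mu_i\le\kappa h/t\quad(0<i<K).\tag{10}$$
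The same bounds hold from the other end.

*Interior nodes.* For $d\in H$, (8) and (10) give $\mu_i/d\le D^{1/3}/t\le\sqrt R$. By Lemma 1 and (6), each interior node is exceptional with $Q$-probability at most $\sqrt{256R\delta}=16\sqrt\varepsilon$.

*Endpoints.* Let $X$ be the property $q_v<\eta f(\deg v)$. A node with this property is exceptional and has $q_v<\eta$. We show that $Q(v_K\in X)\le2\sqrt\varepsilon$; the case of $v_0$ is symmetric.

If $H$ is hard, then $\mu_{K-1}\le\eta D/t=R$. Lemma 1 and (6) give the bound $\sqrt{2R\delta}=\sqrt{2\varepsilon}$.

If $H$ is soft, let $Y=Y_K/\mathbb EY_K$. Its conditional mean is
$$\bar Y=\mathbb E[Y\mid\deg o]=\frac{\deg o\cdot f(\deg o)}{\bar d\rho}.$$
By Lemma 1 and $f\le1$,
$$\mathbb E(Y-\bar Y)^2\le\mu_{K-1}\frac{\sum_ds_d\,d\,f(d)^2}{(\bar d\rho)^2}\le\frac{h}{t\,\bar d\rho}.$$
Softness gives $\bar d\rho\ge s(H)\,\eta\,hD^{-1/3}$ and $\xi<\delta s(H)$. Hence, by (8),
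$$\xi\,\mathbb E(Y-\bar Y)^2\le\frac{\delta D^{1/3}}{t\eta}=\frac{\varepsilon D^{1/3}}{t\sqrt R}\le\varepsilon .$$
It follows that
$$Q(v_K\in X)\le\mathbb E[\bar Y1_{o\in X}]+\sqrt{\xi\,\mathbb E(Y-\bar Y)^2}\le\delta+\sqrt\varepsilon\le2\sqrt\varepsilon .$$

*Comparison of losses.* By a union bound and the choice of $\varepsilon$, a path satisfies $\prod_iq_{v_i}\ge\eta^2\prod_if(\deg v_i)$ with $Q$-probability at least $1/2$. Therefore
$$\Lambda^\star\ge\tfrac12\,\eta^2\lambda\beta^K\bar d\rho^2(\sigma/6)^{K-1}.$$
Since $\beta\sigma\ge1$, the last term of (2) is at most
$$K\lambda\beta^K\bar d\rho^2\sigma^{K-1}\le2K6^{K-1}R\Lambda^\star.$$
Lemma 2 bounds the direct loss, and so $C_0=O(R)C^\star$. ∎

## Appendix D: Proof of Theorem 2

It suffices to take $r=\lfloor K/2\rfloor$. Partition the degrees into dyadic *classes* $T=\mathcal D\cap[d_T,2d_T)$, where $d_T$ is a power of two. Keep the classes with $W_T:=\sum_{d\in T}w_d>0$. Their number is $M\le1+\log_2D$.

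A *pattern* is a sequence of classes $\pi=(T_0,\dots,T_k)$ with $0\le k\le K$. It is *proper* if no interior class is $\{1\}$. The pattern of every actual path is proper. Write $d_i=d_{T_i}$, $W_i=W_{T_i}$ and $z_i=d_iW_i$. For an interval $[x,y]$ of positions, define
$$N[x,y]=\frac{\bar d\,z_x\cdots z_y}{d_xd_y}.$$
For $x<y$ this reads
$$N[x,y]=\bar d\,W_xW_y\prod_{x<l<y}z_l.\tag{11}$$
Extending an interval from an end $i$ to the next position $i'$ multiplies $N$ by $d_iW_{i'}$.

We have $d_TW_T/2\le\sigma[1_T]\le2d_TW_T$ for $T\ne\{1\}$, and $s(T)=\Theta(\bar dW_T/d_T)$ for every $T$. By (3), the paths with a proper pattern $\pi$ therefore have density $\Theta(N(\pi))$, where $N(\pi)=N[0,k]$.

The *halves* of $\pi$ are the intervals $[0,\lfloor k/2\rfloor]$ and $[\lceil k/2\rceil,k]$. Let $n_i$ be the minimum of $N[x,y]$ over all intervals containing $i$. Let $\tilde n_i$ be the minimum over those that also lie within one half.

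The proof uses two lemmas. The first shows that position $i$ is spread over a set of nodes of mass at least of order $n_i$.

**Lemma 3.** There is a constant $A=A(K)$ such that, for every proper pattern and with $f_i=1_{T_i}$,
$$\mathbb EY_i^2\le A(\mathbb EY_i)^2/n_i.$$

*Proof:* For $k=0$, take $Y_0=1\{\deg o\in T_0\}$, and the claim is immediate. Let $k\ge1$. From (4), $\mu_0=1/W_0$ and $\mu_i\le4/W_i+2\mu_{i-1}/z_i$. Induction gives
$$\mu_{i-1}\lesssim\max_{x<i}\Big(W_x\prod_{x<l<i}z_l\Big)^{-1}.$$
For $d\in T_i$, it follows that
$$1+\mu_{i-1}/d\lesssim\max_{x\le i}\frac{N[i,i]}{N[x,i]},$$
and similarly on the right. Since $N[x,i]\,N[i,y]=N[x,y]\,N[i,i]$, Lemma 1 yields
$$\mathbb E_dY_i^2\lesssim\frac{N[i,i]}{n_i}(\mathbb E_dY_i)^2.$$
The mean $\mathbb E_dY_i$ vanishes outside $T_i$. On $T_i$ it is proportional to $d$ or to $d(d-1)$, and so varies by a bounded factor. Thus $\sum_ds_d(\mathbb E_dY_i)^2\lesssim(\mathbb EY_i)^2/s(T_i)$. Finally, $s(T_i)=\Theta(N[i,i])$. ∎

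The second lemma shows that, for the worst pattern, nothing is gained by looking across the middle. For a nondecreasing $\phi:(0,\infty)\to[0,1]$, put
$$V(\pi)=\beta^kN(\pi)\prod_i\phi(n_i),\qquad U(\pi)=\beta^kN(\pi)\prod_i\phi(\tilde n_i).$$

**Lemma 4.** Some proper pattern $\pi$ satisfies $V(\pi)=\max U$, where the maximum is over all patterns.

*Proof:* Since $0\le V\le U$, we may assume $\max U>0$. Define the *gain* of position $i$ as $\gamma_i=\beta z_i\phi(\tilde n_i)\le z_i$. Then
$$U(\pi)=\frac{\bar d}{\beta d_0d_k}\prod_{i=0}^k\gamma_i.\tag{12}$$

*Step 1: Reflection.* Reflecting either half of $\pi$ gives palindromes $\pi^L$ and $\pi^R$ of the same length. A noncentral gain depends only on its own half. When $k$ is even, the central gain of $\pi$ is the smaller of the central gains of $\pi^L$ and $\pi^R$. Hence $U(\pi)^2\le U(\pi^L)U(\pi^R)$.

We may therefore choose a shortest maximizer $\pi$ that is a palindrome. Let $(T_0,\dots,T_j)$ be its left half, so that $k\in\{2j,2j+1\}$.

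If $k=0$, then $V=U$. If $k=1$, deleting one entry divides $U$ by $\gamma_0$, so minimality forces $z_0>1$. Then $N[0,1]=z_0N[0,0]\ge N[0,0]$, and again $V=U$. Assume now that $k\ge2$.

*Step 2: Shortening.* We claim that
$$z_i>1\quad(1\le i\le j),\qquad d_1W_0>1.\tag{13}$$

Suppose $z_i\le1$ with $1\le i<j$. Delete position $i$ and its mirror image. Each interval of the new half comes from an old interval with the same ends, and its value $N$ is unchanged or divided by $z_i$. No remaining gain decreases, and the deleted gains are at most 1.

If $z_j\le1$, delete one central entry. The halves stay the same or shrink, so the same conclusion holds.

If $d_1W_0\le1$, delete both endpoints. By (12), this multiplies $U$ by at least $(d_0/(d_1\gamma_0))^2\ge1$.

Each case gives a shorter maximizer, which proves (13). In particular, $\pi$ is proper.

*Step 3: Filling the middle.* Choose $\ell\in\{1,\dots,j\}$ with $W_\ell$ smallest. Let $\pi'$ be the palindrome of the same length with left half
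$$(T_0,\dots,T_{\ell-1},T_\ell,\dots,T_\ell).$$
It is proper and satisfies (13). We mark its quantities with primes.

For $x\le j<y<k$,
$$\frac{N'[x,y]}{N'[x,j]}=d_\ell W'_y\prod_{j<l<y}z'_l\ge d_\ell W_\ell>1 .$$
The last extension, from $k-1$ to $k$, multiplies $N'$ by $d_1W_0>1$. Thus extending an interval past $j$ never gives a smaller value than stopping at $j$. By symmetry, $n'_i=\tilde n'_i$ for all $i$, and so $V(\pi')=U(\pi')$.

Since $z_\ell>1$, we also have $N'[x,y]\ge N[\min(x,\ell),\min(y,\ell)]$ for $x\le y\le j$. Hence $\gamma'_i\ge\gamma_{\min(i,\ell)}$ for $i\le j$. If $\gamma_c\le\gamma_\ell$ for all $\ell<c\le j$, then $U(\pi')\ge U(\pi)$ and the lemma follows.

*Step 4: Exchange.* Suppose instead that $\gamma_c>\gamma_\ell$ for some $\ell<c\le j$. We modify the left half of $\pi$ to reach a contradiction.

First, insert a second copy of $T_c$ next to the first. An interval containing both copies has its value multiplied by $z_c>1$, and every other interval has an old value. No gain decreases, and both copies have gain at least $\gamma_c$. We now use the positions of this longer half. All its positions other than 0 have $z_i>1$ and $W_i\ge W_\ell$.

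Next, delete position $\ell$. Only the intervals with $x<\ell<y$ change. By (11), their new value is
$$N^-[x,y]=\bar d\,W_xW_y\prod_{x<l<y,\ l\ne\ell}z_l .$$
This is at least $N[x,\ell]$, so no gain to the left of $\ell$ decreases. For the gains to its right, we use the following bounds.

- If $x\ge1$, then $N^-[x,y]\ge N[\ell,y]$.
- If $x=0$ and $\ell\ge2$, then $N^-[0,y]=d_1W_0N^-[1,y]\ge N[\ell,y]$.
- If $x=0$ and $\ell=1$, then $N^-[0,y]=d_2W_0N[2,y]$.

Thus no gain decreases, except possibly when $\ell=1$ and $d_2W_0<1$. In that case, delete position 0 as well. Only old intervals then remain, so no remaining gain decreases. The change of endpoint contributes the factor $(d_0/(d_2\gamma_0))^2>1$ to (12).

In either case, reflect the new half, keeping the parity of $k$. The result has at most $k$ edges, and its value of $U$ is at least $(\gamma_c/\gamma_\ell)^2U(\pi)>U(\pi)$. This contradicts maximality. ∎

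We now prove the theorem. Let $B=4A(K+1)^2$ and
$$\alpha(\nu)=\min\{I_{\max},\ BI^\star/\nu\},\qquad\phi(\nu)=p(\alpha(\nu)).$$
The function $\phi$ is nondecreasing, and Markov's inequality gives $\mathbb P(q_o<\phi(\nu))\le\nu/B$. For a proper pattern, (5) and Lemma 3 yield
$$Q\big(q_{v_i}<\phi(n_i)\big)\le\sqrt{A/B}=\frac1{2(K+1)}.$$
Hence at least half of its paths satisfy $q_{v_i}\ge\phi(n_i)$ for all $i$, and $\Lambda^\star\gtrsim\lambda V(\pi)$. By Lemma 4,
$$\Lambda^\star\gtrsim\lambda\max U.\tag{14}$$

Let each node $v$ invest $\alpha(\nu_v)$, where $\nu_v$ is the smallest $N(\pi)$ among the patterns of paths through $v$ with at most $r$ edges. This policy is $r$-local.

There are $O(M^{r+1})$ such patterns. The nodes on paths of pattern $\pi$ have mass $O(N(\pi))$, and this pattern asks each of them to invest at most $BI^\star/N(\pi)$. The total investment is therefore $O(M^{r+1})I^\star$.

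Each half of a path with at most $K$ edges has at most $r$ edges. Hence $\nu_{v_i}\le\tilde n_i$, and the paths of pattern $\pi$ cause a loss of $O(\lambda U(\pi))$. Summing over the $O(M^{K+1})$ patterns and using (14) bounds the loss by $O(M^{K+1})\Lambda^\star$. ∎

## Appendix E: Proof of Theorem 3

Here $K\ge2r+2\ge4$. In this appendix only, let
$$m=\lfloor D^{1/(K+1)}\rfloor\ge2,\qquad\eta=1/m,\qquad t=m^{2/(K-1)}\le m .$$
Then $\eta^2t^{K-1}=1$ and $t=\Theta(D^{2/(K^2-1)})$. Take $p$ from (9), with $\beta=1$, $\lambda=1/t$ and $I_{\max}=1$.

There are *leaves* of degree 1, *relays* of degree $2m+1$, and *hubs* of degree $D$, with
$$w_{2m+1}=\frac12,\qquad w_D=\frac{tm}{D-1}\le2tm^{-K}\le\frac14,\qquad w_1=\frac12-w_D .$$
Thus $\bar d\le4$ and $s_1\ge w_1\ge1/4$. In (3), an interior relay contributes a factor $m$, and an interior hub a factor $tm$.

*The optimum.* Let all relays and hubs invest 1, together with the leaves within distance $K-1$ of a hub. The remaining leaves invest 0.

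Relays and hubs have total mass at most $2/m\le2/t$. The path from a leaf to its nearest hub passes only through relays, so the protected leaves have mass at most
$$\sum_{i=0}^{K-2}m^iw_D\le4t/m^2\le4/t.$$

For $1\le k\le K$, the paths with no interior hub contribute at most $4(m\eta)^{k-1}=4$ to $\langle q_{v_0}\cdots q_{v_k}\rangle$. Every node on any other path is protected, so those paths contribute at most $4\eta^2(1+t)^{k-1}\le2^{K+1}$. Direct losses are at most $\lambda$. Hence $C^\star=O(1/t)$.

*Local policies.* Fix an $r$-local policy. From here on, $a_v$ and $q_v$ refer to this policy. Again let $a_0=1/2$.

For a leaf $o$, let $Y$ count the $r$-paths ending at $o$ whose other nodes are all relays. In (4) we have $\mu_0=2$ and $\mu_i=2+\mu_{i-1}/m\le4$. Lemma 1 gives $\mathbb E_1Y^2\le5(\mathbb E_1Y)^2$.

If $\mathbb P_1(a_o>a_0)\ge1/20$, the investment is at least $a_0/80$. Otherwise, Cauchy–Schwarz gives $\mathbb E_1[Y1\{a_o>a_0\}]\le\mathbb E_1Y/2$. Since $p(a_0)\ge1/4$, it follows that
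$$\bar q:=\frac{\mathbb E_1[Yq_o]}{\mathbb E_1Y}\ge\frac18 .$$

Put $j=K-1-2r\ge1$. Consider the $K$-paths that consist, in order, of a leaf, $r$ relays, $j$ hubs, $r$ relays and a leaf. By (3), their density is $\bar dw_1^2m^{2r}(tm)^j$.

Conditioning on the degrees along a path of $\mathbb T$ leaves the subtrees attached to it independent, with their original law. The $r$-view of either endpoint involves only its own $r$ relays and the subtrees attached to them. The two views are therefore independent. Each has the law of a leaf's view biased by $Y$, so the product of the two endpoint infection probabilities has mean $\bar q^{\,2}$.

Every interior node has infection probability at least $\eta$. The loss is thus at least
$$\lambda\,\bar dw_1^2\,m^{2r}(tm)^j\,\eta^{K-1}\,\bar q^{\,2}\ge2^{-10}t^{j-1}\ge2^{-10}.$$
In both cases the cost is $\Omega(a_0)$. Hence $C_r/C^\star=\Omega(a_0t)$. ∎
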